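# Simple Policies for Discounted-Cost Cash Management under Periodic Review: An Asymptotically Sharp Threshold for Wiener Demand

Claude

*Autonomous unpublished manuscript*

Constantinides and Richard proved that a simple $(d,D,U,u)$ policy is optimal for infinite-horizon, discounted-cost cash management when demand is a Wiener process and review is continuous. We ask how far continuous review can be relaxed. Let $m$ be the mean demand per review period divided by its standard deviation, and let $h$ and $p$ be the linear holding and penalty cost rates. Suppose that $|m|\le 2/3$, that $10^{-10}\le p/h\le 10^{10}$, and that the discount factor per period is at least $1/2$. Then a simple policy is optimal for all fixed transactions costs and for all proportional costs that satisfy the condition of Constantinides and Richard. Some bound on $p/h$ is necessary: for every nonzero drift and every review period, there are costs for which no simple policy is optimal. For demand with positive drift, the two results match as $p/h\to\infty$. The guarantee of simplicity ends at $m=(3\ln z+\frac12\ln 2\pi+o(1))/z$, where $z$ is the $p/(p+h)$ quantile of the standard normal distribution.

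---

NEAVE [9] discovered that the optimality of $(s,S)$ inventory policies, due to Scarf [11], does not carry over to cash management. When transfers in both directions carry fixed costs, the discrete-time problem need not have an optimal *simple* policy. Such a policy raises the balance to $D$ when it is at or below $d$, lowers it to $U$ when it is at or above $u$, and otherwise does nothing.

Eppen and Fama [5] and Girgis [6] settled the cases in which a fixed cost is absent. With two positive fixed costs, Neave proved simplicity for a symmetric problem: equal fixed costs, no proportional costs, a symmetric loss function, and a quasiconcave demand density symmetric about zero. Ye and Duenyas [14] and Chen and Simchi-Levi [2] treat general data through extensions of $K$-convexity, but the policies they obtain need not be simple.

Constantinides and Richard [3] removed the symmetry assumptions by changing the model in two ways: demand is a Wiener process with drift, and review is continuous. Harrison, Sellke and Taylor [7] solved the version without overdrafts, and Dai and Yao [4] allowed convex holding costs. Yamazaki [13] and Lakner and Reed [8] studied demand with jumps. All of this work retains continuous review. We know of no earlier theorem that gives simplicity under periodic review with normal demand and asymmetric fixed and proportional costs.

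Here we keep the Wiener demand and give up continuous review. Without drift, the conclusion of [3] holds for every review period. With drift, there is no review period for which it holds for all costs. For given $h$ and $p$, however, it holds for all review periods below a critical length $\Delta^*>0$ that does not depend on the transactions costs. For demand with drift $\mu>0$ and variance rate $\sigma^2$, we prove that

$$\Delta^*=\frac{\sigma^2}{\mu^2}\left(\frac{3\ln z+\frac12\ln 2\pi+o(1)}{z}\right)^2\qquad\text{as }p/h\to\infty .$$

Like Porteus [10], we work with sign changes of a marginal cost, but we do not use induction on the horizon. We raise the fixed costs continuously from zero and show that a weak single-crossing property implies a strict one. This pairing of a deformation with a strictness lemma is borrowed from the study of convexity in elliptic equations, as in Caffarelli and Friedman [1].

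Section 1 sets up the model. Section 2 gives a sufficient condition for simplicity, and Section 3 gives the counterexamples. Section 4 turns these results into bounds on the review period. The main technical lemma is proved in the appendix.

## 1. MODEL FORMULATION

Cumulative demand for cash is $\mu t+\sigma w(t)$, where $w$ is a standard Wiener process, and costs are discounted at rate $\beta>0$. Transfers are allowed only at times $0,\Delta,2\Delta,\dots$. We measure time in units of $\Delta$ and cash in units of $\sigma\sqrt\Delta$, and put

$$m=\mu\sqrt\Delta/\sigma,\qquad \alpha=e^{-\beta\Delta}.$$

The demands $\xi$ of successive periods are then independent and normal, with mean $m$ and variance one. We take $m\ge0$. The case $m<0$ follows by reflection, which interchanges $h$ with $p$ and the two directions of transfer. We write $\varphi$ for the standard normal density, $\bar\Phi$ for its upper tail, and $j(v)=v\varphi(v)=-\varphi'(v)$.

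Moving the balance from $x$ to $y$ costs $B(y-x)$, where $B(0)=0$ and

$$B(v)=K^++k^+v\quad(v>0),\qquad B(v)=K^--k^-v\quad(v<0).$$

A period that begins at level $y$, after any transfer, has expected holding-penalty cost $L(y)$. We assume that $L$ is nonnegative and twice continuously differentiable, that $L''>0$, and that $L$ has a minimizer $y^*$. With $C(x)=\max[hx,-px]$ and $h,p>0$, the two principal examples are

$$L(y)=\int_0^1\alpha^s\,E\,C(y-ms-w(s))\,ds, \tag{1}$$

$$L(y)=E\,C(y-\xi). \tag{2}$$

Under (1) costs accrue continuously, as in [3]. Under (2) they are charged at the end of the period. In both cases we define $z$ by $\bar\Phi(z)=h/(h+p)$.

We call the transactions costs *admissible* if $K^\pm>0$, $k^\pm\ge0$, and

$$L'(-\infty)<-(1-\alpha)k^+,\qquad L'(+\infty)>(1-\alpha)k^-. \tag{3}$$

Under (1), and in the original units, (3) is the condition $p>\beta k^+$, $h>\beta k^-$ of Constantinides and Richard.

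Let $V(x)$ be the least expected discounted cost over an infinite horizon, among all non-anticipating policies that start from level $x$. The optimality equation is

$$V(x)=\min_y\,[B(y-x)+G(y)],\qquad G(y)=L(y)+\alpha EV(y-\xi). \tag{4}$$

A simple policy has parameters $d\le D\le U\le u$. Given $L$, $m$ and $\alpha$, we use two terms.

- *Simple policies always suffice* if, for all admissible transactions costs, some simple policy is optimal from every initial level.
- *Simple policies can fail* if there are admissible transactions costs, all four positive, for which no simple policy is optimal from any initial level.

**LEMMA 1.** *Let $K^\pm,k^\pm\ge0$ and suppose (3) holds.*

*(a) $V$ is Lipschitz and satisfies (4). A stationary policy that attains the minimum in (4) is optimal. A stationary policy that is optimal from some initial level attains the minimum at almost every $x$.*

*(b) Fix $k^\pm$ and let $K^\pm$ range over a bounded set. Then $G$, $G'$ and $G''$ vary continuously with $K^\pm$, uniformly in $y$. There is a constant $y_0$, independent of $K^\pm$, such that $G'<-k^+$ on $(-\infty,-y_0]$ and $G'>k^-$ on $[y_0,\infty)$.*

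*Proof.* Let $b(x)=\max[k^-x,-k^+x]$. Then $B(y-x)\ge b(x)-b(y)$ and $B(-x)\le b(x)+\max K^\pm$. By (3), $L-(1-\alpha)b\to\infty$ at $\pm\infty$. Hence (4) defines a contraction of modulus $\alpha$ on the continuous functions at bounded distance from $b$. Let $V$ denote its fixed point for the moment.

Since $G-b\to\infty$, the minimizers in (4) lie in a bounded set. Thus $V$ is locally Lipschitz and, outside a bounded interval, affine with slope $-k^+$ on the left and $k^-$ on the right. These bounds are uniform for bounded $K^\pm$.

Let a policy of finite cost move the balance from $x_n$ to $y_n$ at review $n$. Because $L$ grows at least linearly, $\alpha^nE|V(x_n)|\to0$. Iterating (4) shows that the cost of the policy equals

$$V(x_0)+\sum_{n\ge0}\alpha^nE[B(y_n-x_n)+G(y_n)-V(x_n)].$$

The brackets are nonnegative, a minimizing policy has finite cost, and $x_1$ has an everywhere positive density. This proves (a).

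Changing each fixed cost by at most $\eta$ changes $V$ by at most $\eta/(1-\alpha)$. The continuity in (b) follows because $\varphi'$ and $\varphi''$ are integrable. Finally, $G'-L'$ tends to $\alpha k^-$ at $+\infty$ and to $-\alpha k^+$ at $-\infty$, uniformly in $K^\pm$. The existence of $y_0$ follows from (3). ∎

## 2. EXISTENCE OF OPTIMAL SIMPLE POLICIES

We begin with a heuristic account of what can go wrong; the proofs do not rely on it. An extra unit of cash lowers the chance of paying $K^+$ at the next review. This benefit is largest at a distance $m$ above $d$, and it may create a second local minimum of $G$ near there.

Suppose that $z$ is large and that all transactions costs except $K^+$ are negligible. Near $y^*$ the curvature $L''$ decays at the exponential rate $z$. For suitable $K^+$ one then expects $V'(d+t)\approx-K^+ze^{-zt}$, and (4) gives

$$G''(d+m)\approx K^+\left[z^2e^{-zm}-\alpha\varphi(0)/z\right].$$

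This is negative when $\alpha e^{zm}>\sqrt{2\pi}\,z^3$. The following condition rules out the effect:

$$\alpha\int_0^mL''(y-s)(m-s)^2\,ds\le2\sqrt{2\pi}\,L''(y)\qquad\text{for all }y\le y^*+3m. \tag{5}$$

We use two crossing properties, each required for both $c=-k^+$ and $c=k^-$.

- **(W)** There are no points $y<y'$ with $G'(y)>c>G'(y')$.
- **(S)** $G'-c$ has exactly one zero, and $G''>0$ there.

By Lemma 1(b), (S) implies (W).

Suppose the costs are admissible and (W) holds. Each of $G(y)+k^+y$ and $G(y)-k^-y$ is then first nonincreasing and afterwards nondecreasing. Choose respective minimizers $D\le U$. Choose $d<D$ and $u>U$ at which the two functions exceed their minima by $K^+$ and $K^-$, respectively. The simple policy $(d,D,U,u)$ attains the minimum in (4), and is therefore optimal. Moreover,

$$G'\le V'=-k^+\ \text{ on }(-\infty,d),\qquad V'=G'\ \text{ on }(d,u),\qquad G'\ge V'=k^-\ \text{ on }(u,\infty). \tag{6}$$

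We also have the analogue of a familiar bound for reorder points [12]:

$$d<y^*. \tag{7}$$

To see this, let $y_1$ minimize $G'$ on $[d,D]$. Since $K^+>0$, we have $G'(y_1)<-k^+$, so $V'\ge G'(y_1)$ almost everywhere. Then (4) gives $L'(y_1)\le(1-\alpha)G'(y_1)<0$, and hence $d\le y_1<y^*$.

**LEMMA 2.** *Suppose that $0\le m\le2/3$, that (5) holds, and that the transactions costs are admissible. Then (W) implies (S).*

The proof is in the appendix.

**THEOREM 1.** *If $0\le m\le2/3$ and (5) holds, then simple policies always suffice. In particular, they always suffice when $m=0$.*

*Proof.* Fix admissible costs and replace $K^\pm$ by $\theta K^\pm$, where $0\le\theta\le1$. Let $T$ be the set of $\theta$ for which (W) holds. By Lemma 1(b), $T$ is closed.

When $\theta=0$, the contraction (4) preserves convexity. Hence $V$ is convex, $G''\ge L''>0$, and (S) holds. By Lemma 2, (S) also holds at every other point of $T$. By Lemma 1(b), (S) persists under small changes of $\theta$, so $T$ is open in $[0,1]$.

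Thus $T=[0,1]$. Property (W) holds at $\theta=1$, and a simple policy is optimal. ∎

## 3. NONEXISTENCE OF OPTIMAL SIMPLE POLICIES

In this section and the next, $L$ is given by (1) or (2). Let $\rho(y)=-(\ln L'')'(y)$ for $y\ne0$. Put $\gamma=\sqrt{\pi/2}\,e^{m^2/2}/\alpha$ under (1), and $\gamma=0$ under (2). We write $z_+=\max(z,0)$.

**LEMMA 3.** *We have $\rho(y)\le y-m+\gamma$ for $y\neq0$, and $\rho(y)\ge y-m$ for $y>0$. Also $y^*\le m+z_+$. For each $\alpha_0>0$, we have $y^*\ge z-2$ for all large $z$, uniformly in $m\ge0$ and $\alpha\ge\alpha_0$.*

*Proof.* Under (2), $\rho(y)=y-m$ and $y^*=m+z$. Under (1), define $\lambda$ by $e^\lambda=e^{m^2/2}/\alpha$. Then

$$L'(y)=(h+p)\int_0^1\alpha^s\Big[\bar\Phi(z)-\bar\Phi\Big(\frac{y-ms}{\sqrt s}\Big)\Big]ds,$$

$$L''(y)=(h+p)e^{my}\int_0^1e^{-\lambda s}s^{-1/2}\varphi(y/\sqrt s)\,ds .$$

Hence $\rho(y)=y-m+y\langle s^{-1}-1\rangle$, where $\langle\cdot\rangle$ is the average with weight proportional to the last integrand. The final term has the sign of $y$.

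For $y>0$, this term is at most $e^\lambda$ times its value at $\lambda=0$. We have

$$\int_0^1s^{-1/2}\varphi(y/\sqrt s)\,ds=2[\varphi(y)-y\bar\Phi(y)],\qquad \int_0^1ys^{-3/2}\varphi(y/\sqrt s)\,ds=2\bar\Phi(y).$$

The value at $\lambda=0$ is therefore

$$\frac{(1+y^2)\bar\Phi(y)-y\varphi(y)}{\varphi(y)-y\bar\Phi(y)}=\frac{\int_0^\infty v^2\varphi(v)e^{-yv}dv}{\int_0^\infty v\,\varphi(v)e^{-yv}dv}.$$

This ratio decreases in $y$ and equals $\sqrt{\pi/2}$ at $y=0$. The bounds on $\rho$ follow.

At $y=m+z_+$ we have $(y-ms)/\sqrt s\ge z$ for all $s$, so $L'(y)\ge0$. At $y=z-2>0$ we have $(y-ms)/\sqrt s\le z-1$ for $s\ge1-1/z$. Thus $L'(y)\le(h+p)[\bar\Phi(z)-\alpha_0\bar\Phi(z-1)/z]$, which is negative for large $z$. ∎

The next lemma reduces the construction of counterexamples to the study of one integral equation.

**LEMMA 4.** *Let $m>0$. Either simple policies can fail, or there are a point $x\in[y^*,y^*+m]$ and a continuously differentiable function $\Gamma\ge0$ on $[0,m]$ such that $\Gamma(0)=0$ and*

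$$\Gamma(t)=-L'(x-t)+\alpha\int_0^m\Gamma(r)\varphi(m-r+t)\,dr. \tag{8}$$

*Proof.* Assume that the first alternative does not hold. Consider the auxiliary problem with $K^+=K>0$ and $K^-=k^+=k^-=0$. Let $G_0=\min G$, so that

$$V(x)=\min\Big[\min_{y\le x}G(y),\ G_0+K\Big].$$

Let $x_K$ be the smallest minimizer of $G$, and let $d_K=\inf\{y:G(y)<G_0+K\}$.

*Step 1: $G$ is nonincreasing on $[d_K,x_K]$.* Otherwise there are points $y_1<y_2<y_3<x_K$ with

$$G(y_1)<\min[G(y_2),\,G_0+K],\qquad \min_{y\le y_3}G(y)>G_0 .$$

Give $K^-$, $k^+$ and $k^-$ a common small value $\eta>0$. These costs are admissible. The auxiliary optimal policy keeps the post-transfer balance in a bounded set. Using it in the new problem shows that the new function $G_\eta$ satisfies $G\le G_\eta\le G+O(\eta)(1+|y|)$.

For small $\eta$, two conclusions follow. At all levels near $y_2$, every minimizing action is a downward transfer. At all levels near $x_K$, no minimizing action leads to a level at or below $y_3$.

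Suppose a simple policy attains the minimum almost everywhere. The first conclusion forces $U\le u\le y_3$, and this contradicts the second. By Lemma 1(a), simple policies can fail, contrary to our assumption.

*Step 2: the equation for $G'$.* Put $a(K)=x_K-d_K$ and $\Gamma(t)=-G'(x_K-t)$. By Step 1, $V'=G'$ on $(d_K,x_K)$ and $V'=0$ almost everywhere else. Thus $\Gamma(0)=0$, $\Gamma\ge0$ on $[0,a(K)]$, and (8) holds with $x=x_K$ and with upper limit of integration $a(K)$.

Setting $t=0$ gives $x_K\ge y^*$. Taking the maximum over $[0,a(K)]$ gives

$$0<(1-\alpha)\max\Gamma\le-L'(d_K).$$

Hence $d_K<y^*$, and

$$K=\int_0^{a(K)}\Gamma(t)\,dt\le \frac{a(K)\,|L'(y^*-a(K))|}{1-\alpha}.$$

In particular, $a(K)\to\infty$ as $K\to\infty$.

*Step 3: $a(K)=m$ for some $K$.* The oscillation of $V$ is at most $K$, so $L\le L(y^*)+2K$ on $[d_K,x_K]$. Therefore $a(K)\to0$ as $K\to0$. It remains to prove that $a$ is continuous.

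The function $G$ is real analytic on $(-\infty,0)$ and on $(0,\infty)$, and it is unbounded on each. It is therefore constant on no interval. Let $K_i\to K>0$, and let $(d',x')$ be a limit point of the bounded sequence $(d_{K_i},x_{K_i})$. By Lemma 1(b), the function $G$ belonging to $K$ is at least $G_0+K$ to the left of $d'$, and it decreases from $G_0+K$ to $G_0$ on $[d',x']$. The decrease must be strict, so $(d',x')=(d_K,x_K)$.

Thus $a$ is continuous and takes the value $m$. For that $K$ we have $y^*\le x_K=d_K+m<y^*+m$. ∎

Define

$$\tau(z,\alpha)=3\ln z+\ln(\sqrt{2\pi}/\alpha).$$

**THEOREM 2.** *Fix $\epsilon>0$, $M<\infty$ and $\alpha_0\in(0,1)$. There is a constant $z_0$ such that, under (1) or (2), simple policies can fail whenever $z\ge z_0$, $\alpha_0\le\alpha<1$, and*

$$[\tau(z,\alpha)+\epsilon]/z\le m\le M .$$

*In particular, for every $m>0$ and every $\alpha\in(0,1)$, they can fail when $p/h$ is large enough.*

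*Proof.* Otherwise there is a sequence of such instances, with $z\to\infty$, in which the second alternative of Lemma 4 holds. Divide $L$ and $\Gamma$ by a common constant so that $L''(x-m)=1$. By Lemma 3, there is a constant $A$ such that

$$e^{-(z+A)v}\le L''(x-m+v)\le e^{-(z-A)v},\qquad0\le v\le m. \tag{9}$$

Let $F(t)=L'(x)-L'(x-t)$. Subtracting from (8) its value at $t=0$ gives

$$\Gamma(t)=F(t)-\alpha\int_0^m\Gamma(r)[\varphi(m-r)-\varphi(m-r+t)]\,dr .$$

The bracket lies in $[0,\varphi(0)]$. Hence $\Gamma\le F$, and then $\Gamma\ge F-\varphi(0)\int_0^mF$.

By (9), $\int_0^mF=O(z^{-2})$. Since $zm\to\infty$, (9) also gives $zF(m-s/z)\to e^{-s}$ for each $s\ge0$. Consequently $z\Gamma(m-s/z)\to e^{-s}$.

Now $\Gamma'(0)\ge0$. Differentiating (8) at zero and applying Fatou's lemma, we obtain

$$L''(x)\ge\alpha\int_0^m\Gamma(m-v)j(v)\,dv\ge(1-o(1))\frac{\alpha\varphi(0)}{z^3}\int_0^\infty se^{-s}ds=(1-o(1))\frac{\alpha\varphi(0)}{z^3}.$$

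But (9) and the lower bound on $m$ give

$$L''(x)\le e^{-(z-A)m}\le(1+o(1))\,e^{-\epsilon}\,\frac{\alpha\varphi(0)}{z^3}.$$

The two inequalities are incompatible. ∎

When the drift is substantial, failure does not require an extreme cost ratio.

**THEOREM 3.** *Under (2), simple policies can fail whenever $m\ge3$, $p/h\ge43$ and $\alpha\ge3/4$.*

*Proof.* Here $z\ge2$ and $L'(y)=h[1-\bar\Phi(y-m)/\bar\Phi(z)]$. Suppose the second alternative of Lemma 4 holds. We have $\Gamma(1)\ge0=\Gamma(0)$, and $\varphi(v+1)\le e^{-1/2}\varphi(v)$ for $v\ge0$. Equation (8) therefore gives

$$L'(x-1)\le e^{-1/2}L'(x)<0.61h .$$

Since $\bar\Phi$ is log-concave, $\bar\Phi(z+0.4)/\bar\Phi(z)\le\bar\Phi(2.4)/\bar\Phi(2)<0.37$. Hence $x<m+z+1.4$.

For $0\le v\le\frac12$ it follows that $x-2m+v<z-1.1$. By (8) and log-concavity again,

$$\Gamma(m-v)\ge-L'(x-m+v)\ge h\,[\bar\Phi(0.9)/\bar\Phi(2)-1]>7h .$$

Since $\int_0^{1/2}\varphi>0.191$, equation (8) at $t=0$ gives $L'(x)>\frac34(7h)(0.191)>h$. This is impossible. ∎

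## 4. EXPLICIT BOUNDS ON THE REVIEW PERIOD

We now verify (5) for linear costs and compare the result with Theorem 2.

**THEOREM 4.** *Let $L$ be given by (1) or (2), and let $0\le m\le2/3$ and $\alpha\ge1/2$. Simple policies always suffice in each of the following cases:*

*(a) $\alpha e^{\Lambda m}\le\sqrt{2\pi}\,\Lambda^3$ for some $\Lambda\ge z_++5.2$;*

*(b) $p/h\le10^{10}$;*

*(c) $m\le[\tau(z,\alpha)-\epsilon]/z$, where $\epsilon>0$ and $z$ exceeds a constant that depends only on $\epsilon$.*

*Proof.* In this range $3m+\gamma<5.2$. By Lemma 3, $\rho(y)\le z_++3m+\gamma\le\Lambda$ for all nonzero $y\le y^*+3m$. Hence $L''(y-s)\le e^{\Lambda s}L''(y)$ for $y\le y^*+3m$ and $s\ge0$. Since

$$\int_0^me^{\Lambda s}(m-s)^2ds\le2e^{\Lambda m}/\Lambda^3,$$

case (a) implies (5), and Theorem 1 applies.

In case (b), the bound $\bar\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$ gives $z<6.8$. We may take $\Lambda=12$ in (a), because $e^8<2982<12^3\sqrt{2\pi}$.

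In case (c), take $\Lambda=z+5.2$. Then $\alpha e^{\Lambda m}\le\sqrt{2\pi}\,z^3e^{5.2m-\epsilon}$, and $m\to0$ uniformly as $z\to\infty$. ∎

Return now to the model of [3], in its original units, with review every $\Delta$ time units. Let $\Delta^*$ be the supremum of those $\Delta_0$ such that simple policies always suffice for every $\Delta<\Delta_0$.

**COROLLARY.** *Fix $\mu$, $\sigma>0$ and $\beta>0$. If $\mu=0$, then $\Delta^*=\infty$. If $\mu>0$, then $\Delta^*>0$ for all $h,p>0$, and as $p/h\to\infty$,*

$$\Delta^*=\frac{\sigma^2}{\mu^2}\left(\frac{3\ln z+\frac12\ln2\pi+o(1)}{z}\right)^2\sim\frac{9\sigma^2}{8\mu^2}\,\frac{[\ln\ln(p/h)]^2}{\ln(p/h)} .$$

*If $\mu<0$, the same holds with $h$ and $p$ interchanged.*

*Proof.* The case $\mu=0$ is part of Theorem 1. As $\Delta\to0$, we have $m\to0$ and $\alpha\to1$, so Theorem 4(a) gives $\Delta^*>0$.

Theorems 4(c) and 2 bound $\mu\sqrt{\Delta^*}/\sigma$ from below and from above. The review periods concerned tend to zero as $z\to\infty$, so $\ln\alpha=o(1)$ in $\tau(z,\alpha)$. The last expression follows from $z^2\sim2\ln(p/h)$. ∎

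The critical period thus tends to zero very slowly as $p/h$ grows. The threshold is sharp only asymptotically: for moderate $p/h$, our bounds leave the range $2/3<m<3$ open. We make no claim about finite horizons.

## APPENDIX

We first construct a test function.

**LEMMA A.** *Let $0<n\le m\le2/3$. There is a Lipschitz function $X\ge0$ on $[0,\infty)$ that vanishes at $0$ and on $[3n,\infty)$, has $\int X\le0.16$, and satisfies $X'\ge Y'$ almost everywhere on $(0,\infty)$, where*

$$Y(r)=\varphi(r-n)+\alpha\int_0^{3n}X(s)\varphi(r-s-m)\,ds .$$

*Proof.* Consider the map $X\mapsto(Y-Y(0))_+$ on the nonnegative functions in $L^1[0,3n]$. Since $|\varphi'|\le\varphi(1)$, its Lipschitz constant is at most $\varphi(1)(3n)^2/2<\frac12$. The image of the zero function has norm

$$\int_{-n}^n[\varphi(v)-\varphi(n)]\,dv\le\tfrac23\varphi(0)n^3.$$

The map therefore has a fixed point $X$ with $\int X\le\frac43\varphi(0)n^3<0.16$. For this $X$,

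$$Y(3n)-Y(0)\le\varphi(2n)-\varphi(n)+3n\varphi(1)\int X\le-\tfrac32\varphi(\tfrac43)n^2+4\varphi(0)\varphi(1)n^4\le(-0.24+0.18)n^2<0 .$$

The function $Y$ is a positive mixture of unit normal densities whose centers lie in $[n,m+3n]$. This interval has length at most $2$. Now $(\ln Y)''+1$ is the variance of a probability distribution on that interval, so it is at most $1$. Thus $Y$ is log-concave.

It follows that $\{r\ge0:Y(r)\ge Y(0)\}$ is an interval $[0,r_0]$ with $r_0<3n$, and that $Y'\le0$ beyond $r_0$. Extend $X$ by zero. Then $X'=Y'$ on $(0,r_0)$, and $X'=0\ge Y'$ on $(r_0,\infty)$. ∎

**LEMMA 2.** *Suppose that $0\le m\le2/3$, that (5) holds, and that the transactions costs are admissible. Then (W) implies (S).*

*Proof.* Fix $c\in\{-k^+,k^-\}$. Let $x$ be the smallest zero of $G'-c$, so that $x\le U$. Put

$$\Gamma(t)=c-G'(x-t),\qquad\psi(t)=c-V'(x-t),\qquad a=\max(x-d,0),\qquad\kappa=c+k^+\ge0 .$$

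Then $\Gamma(0)=0$, and $\Gamma>0$ on $(0,\infty)$. By (6), $\psi=\Gamma$ on $(0,a)$ and $\psi=\kappa$ on $(a,\infty)$. Also by (6), $\psi$ lies between $0$ and $\Gamma$ almost everywhere on the line. We must show that $\Gamma'(0)>0$ and that $\Gamma$ has no negative zero.

Let $N=\max_{t\le0}\Gamma(t)\ge0$. The maximum is attained by Lemma 1(b), and $\psi\le N$ on $(-\infty,0)$. From (4),

$$\Gamma(t)=(1-\alpha)c-L'(x-t)+\alpha\int_{-\infty}^\infty\psi(r)\varphi(r-t-m)\,dr. \tag{A1}$$

We record a two-point maximum principle for (A1). Let $t_1<t_2$, $r^*=m+(t_1+t_2)/2$ and $M_1\ge M_2$. If $\psi\le M_1$ to the left of $r^*$ and $\psi\ge M_2$ to its right, then

$$\Gamma(t_1)-\Gamma(t_2)\le\alpha(M_1-M_2). \tag{A2}$$

Indeed, $L'$ is increasing. The kernel $\varphi(r-t_1-m)-\varphi(r-t_2-m)$ is positive exactly for $r<r^*$. It has integral zero, and its positive part has mass at most one.

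Differentiating (A1) gives $\Gamma'=P-Q$, where $P(t)=L''(x-t)+S(t)+R(t)$ and

$$S(t)=\alpha\int_0^\infty\psi(r)\,j(r-t-m)\,dr,$$

$$R(t)=\alpha\int_{-\infty}^0\psi_-(r)\,j(t+m-r)\,dr,\qquad Q(t)=\alpha\int_{-\infty}^0\psi_+(r)\,j(t+m-r)\,dr .$$

Here $\psi_+$ and $\psi_-$ are the positive and negative parts of $\psi$. For $t\ge-m$ we have $R(t)\ge0$ and $Q(t)\ge0$. For $t\le-m$ we have $S(t)\ge0$. For every $t$ we have $Q(t)\le N\varphi(0)\le0.4N$.

*Step 1.* We prove that

$$P(t)>-N/10\qquad\text{for }-m\le t\le0. \tag{A3}$$

Put $n=m+t$. If $n=0$, then $P(t)\ge L''(x-t)>0$. Suppose $n>0$, and distinguish two cases.

*Case $a\ge3n$.* Take $X$ and $Y$ from Lemma A. We have $\psi\ge0$ on $(0,\infty)$ and $\psi=\Gamma$ on $(0,3n)$. Integration by parts gives

$$0\le\int_0^\infty\psi\,(X'-Y')\,dr=-\int_0^{3n}X\Gamma'\,ds+\frac{S(t)}{\alpha}+\int_0^{3n}XS\,ds .$$

On $[0,3n]$ we have $\Gamma'-S\ge-Q\ge-0.4N$. Hence $S(t)\ge-(0.4)(0.16)N$, and (A3) follows.

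*Case $a<3n$.* Let $a'=\min(a,n)$, and define the nonnegative numbers

$$I=\alpha\int_{a'}^a\Gamma(r)j(r-n)\,dr,\qquad Z=\alpha\kappa\,\varphi(a-n),\qquad\Sigma=I+Z+R(t).$$

Then

$$P(t)=L''(x-t)+\Sigma-\alpha\int_0^{a'}\Gamma(r)j(n-r)\,dr. \tag{A4}$$

We bound $\Gamma'(s)$ from above for $0\le s\le n$. Note that $n\le s+m\le2m$, and that $\varphi(0)\le3\varphi(v)$ for $|v|\le2n\le\frac43$. The kernels satisfy the following inequalities.

- For $r\le n$, $\;j(r-s-m)\le0$.
- For $n<r<a$, $\;j(r-s-m)\le\varphi(0)(r-n)\le3j(r-n)$.
- $\varphi(a-s-m)\le3\varphi(a-n)$.
- For $r<0$, $\;j(s+m-r)\le(2m/n)\,j(n-r)$.

Thus $S(s)\le3(I+Z)$ and $R(s)\le(2m/n)R(t)$. Since $Q(s)\ge0$,

$$\Gamma'(s)\le L''(x-s)+(3m/n)\Sigma .$$

We extend the integral in (A4) to $[0,n]$, integrate by parts, and use $\varphi(0)-\varphi(v)<\varphi(0)v^2/2$ for $v>0$:

$$\begin{aligned}\alpha\int_0^{a'}\Gamma(r)j(n-r)\,dr&\le\alpha\int_0^n\Gamma'(s)[\varphi(0)-\varphi(n-s)]\,ds\\&<\frac{\alpha\varphi(0)}2\int_0^nL''(x-s)(n-s)^2\,ds+\frac{\varphi(0)mn^2}{2}\,\Sigma .\end{aligned}$$

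The last term is at most $\Sigma$. By (7), the point $y=x-t$ satisfies

$$y\le d+a+(m-n)<y^*+3m.$$

After the substitution $s'=s-t$, condition (5) at $y$ shows that the first term is at most $L''(x-t)$. Hence $P(t)>0$ by (A4), and (A3) is proved.

*Step 2: $N=0$.* Suppose that $N=\Gamma(-\ell)>0$ for some $\ell>0$. By (W), $\Gamma\ge0$ on $[-\ell,\infty)$, and so $\psi\ge0$ there.

If $\ell\ge2m$, then $r^*=m-\ell/2$ lies in $[-\ell,0]$. Apply (A2) with $t_1=-\ell$, $t_2=0$, $M_1=N$ and $M_2=0$. The result is $N\le\alpha N$, which is false.

Suppose instead that $\ell<2m$. For any $t$ with $-\ell\le t<-m$, we have $S(t)\ge0$. We also have $R(t)\ge0$, because $\psi_-$ vanishes on $[-\ell,\infty)$. Together with (A3), this gives $P>-N/10$ throughout $[-\ell,0]$. Therefore

$$N=\int_{-\ell}^0(Q-P)\,dt\le\tfrac43(0.4+0.1)N<N,$$

which is again false.

*Step 3.* Since $N=0$, we have $\psi\le0$ on $(-\infty,0)$ and $Q=0$. By (A3), $\Gamma'>0$ on $[-m,0]$. In particular, $G''(x)=\Gamma'(0)>0$.

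Suppose that $\Gamma(t_1)=0$ for some $t_1<0$. Let $t_2$ minimize $\Gamma$ on $[t_1,0]$, and write $\Gamma(t_2)=-N'$. Then $N'>0$ and $\Gamma'(t_2)=0$, so $t_1<t_2<-m$. The point $r^*=m+(t_1+t_2)/2$ therefore lies in $(t_1,0)$.

To the left of $r^*$ we have $\psi\le0$, and to its right $\psi\ge-N'$. By (A2), $N'\le\alpha N'$, which is false. Thus $x$ is the only zero of $G'-c$, and (S) holds. ∎
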